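\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{enumitem}
\usepackage{booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ent}{\mathcal{H}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Split}{\operatorname{split}}
\renewcommand{\lg}{\log_2}

\title{Enumerative Coding of Words with Prescribed Letter Counts\\ in Linear Time and Linear Circuit Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
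Let $M$ be the number of words of length $n$ with prescribed letter counts over a fixed alphabet.
We encode these words by integers smaller than $(1+2^{-n^c})M$, for a constant $c>0$ and all large $n$, so that encoding and decoding take $O(n)$ steps in the worst case on a multitape Turing machine, without precomputation.
The same range is achieved by Boolean circuits with $O(n)$ gates.
On the Turing machine, we deduce an exact, non-lexicographic bijection with $\{0,\dots,M-1\}$ that is computed in linear average time in both directions, and an exactly uniform sampler that runs in linear expected time and reads at most $\lg M+2+o(1)$ fair bits on average.
In both models, we extract on average at least $\lg M-2-o(1)$ perfectly fair bits from a uniform word, at linear cost.
The results on coding, ranking and sampling also hold for every fixed regular language and for Dyck words.
The code merges blocks pairwise, keeping a label of $O(i)$ bits for a block of length $2^i$ and releasing the rest as unconstrained bits; arithmetic coding is applied only to the $n^{1-\Omega(1)}$ labels that remain.
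To gather the released bits in a circuit, we show that $N$ records of $v$ bits can be sorted by a one-bit key with $O(Nv)$ gates, without the iterated logarithm of earlier constructions.
\end{abstract}

\section{Introduction}\label{sec:intro}

Fix an alphabet $\Sigma=\{0,\dots,r\}$.
For a vector $k=(k_0,\dots,k_r)$ of non-negative integers with sum $n$, let $\W(k)$ be the set of words whose letter counts are $k$, and put
\[
M=|\W(k)|=\binom n{k_0,\dots,k_r},\qquad\Ent=\lg M.
\]
A numbering of $\W(k)$ by $0,\dots,M-1$ solves three problems.
It stores a word in $\lceil\Ent\rceil$ bits.
It turns at most $\Ent+2$ fair bits, on average, into a uniform word~\cite{KY}.
It also turns a uniform word into at least $\Ent-2$ fair bits on average, which is Elias's way of removing the bias of an unknown die~\cite{Elias}.
We ask how many bit operations such a numbering requires, in the two standard models of bit complexity: multitape Turing machines and Boolean circuits.

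The lexicographic rank~\cite{Cover} takes quadratic time when it is computed directly.
Ryabko~\cite{Ryabko} lowered this to $n(\log n)^{O(1)}$ by fast multiplication, and Ryabko and Matchikina~\cite{RM} did the same for the extraction of fair bits.
Versions in finite precision~\cite{Ramabadran,Immink} lose a bounded number of bits if they operate on numbers of $\Theta(\log n)$ bits at every letter.
The succinct encodings of~\cite{Patrascu,DPT} and the randomness recycling of Draper and Saad~\cite{DS} also work with numbers of this length, on a word-RAM.
For sampling, Bodini and Durand~\cite{BD}, continuing~\cite{BDbinary}, recently reached $O(n)$ bit operations, with two concessions.
Their sampler may read $\Ent+O(\Ent/\log n)$ bits, and their model, the bit-RAM, gives free random access to a table of polynomial size.
They ask whether the excess can be reduced in linear time, and what the bit complexity of enumerative decoding is.
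We show that neither concession is needed, and that enumerative coding has linear complexity if one may choose the order of the words.

\begin{theorem}[informal version of Theorem~\ref{thm:main} and its corollaries]\label{thm:intro}
For every fixed alphabet there is $c>0$ such that the following holds for large $n$, uniformly in $k$.
\begin{enumerate}[label=(\roman*)]
\item The words of $\W(k)$ can be encoded by integers smaller than $(1+2^{-n^c})M$, and decoded, in worst-case time $O(n)$ on a multitape Turing machine, and also by circuits of size $O(n)$.
\item A multitape Turing machine computes a bijection between $\W(k)$ and $\{0,\dots,M-1\}$, and its inverse, in average time $O(n)$.
\item A multitape Turing machine samples $\W(k)$ exactly uniformly in expected time $O(n)$, with at most $\Ent+2+o(1)$ fair bits on average.
\item In both models, at worst-case cost $O(n)$, a uniform word of $\W(k)$ can be turned into at least $\Ent-2-o(1)$ fair bits on average.
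\end{enumerate}
Statements (i)--(iii) also hold for the words of length $n$ of a fixed regular language, and for the Dyck words of length $n$, with $M$ the number of these words.
\end{theorem}

We know of no earlier linear bound in these models that holds for all counts, even with a loss of $o(n)$ bits.
The sampler also runs in linear time in the bit-RAM, which answers the main question of~\cite{BD}, and its constant $2$ cannot be lowered in general.
Linear-time samplers in random-access models were known for regular languages~\cite{BG}, for binary trees~\cite{BBJ} and for context-free trees~\cite{BDtrees}, with bounds on the excess of random bits that grow with $n$.

Blocks of constant length are cheap to process, but rounding each of them loses $\Theta(n)$ bits in total.
We therefore do not round short blocks at all.
A block of length $2^i$ is represented exactly by a label of $O(i)$ bits and by unconstrained bits, whose number is recorded in the label.
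Two blocks are merged by looking at their labels only, so that level $i$ costs $(n/2^i)\,i^{O(1)}$, and these costs add up to $O(n)$.
When the blocks have length about $n^\varepsilon$, so few labels remain that arithmetic coding at high precision takes sublinear time.
Splitting a class into powers of two is due to Elias~\cite{Elias}, iterating on what an extraction leaves over to Peres~\cite{Peres}, and passing a short residue up a tree to P\u{a}tra\c{s}cu~\cite{Patrascu}.
What makes the cost linear here is that a merge is a bijection, and that the length of a label depends neither on $n$ nor on the final precision.

A circuit meets a second obstacle: the unconstrained bits appear at positions that depend on the word, and must be brought together.
Pippenger's self-routing superconcentrators~\cite{Pippenger} do this with $O(n\log n)$ gates.
The best bounds that we know, due to Asharov, Lin and Shi~\cite{ALS} and to Kouck\'y and Kr\'al~\cite{KK}, still exceed $n$ by a factor that grows with $\log^*n$.
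We remove this factor by running each round of the routing on a smaller quotient of the same expander.

\begin{theorem}\label{thm:compaction}
There are Boolean circuits of size $O(Nv)$ that sort $N$ records of $v$ bits according to their first bit, records with the same first bit being output in an unspecified order.
\end{theorem}

Section~\ref{sec:code} describes the code and states the main theorem, and Section~\ref{sec:model} fixes the models and collects standard tools.
Sections~\ref{sec:routing}, \ref{sec:peeling} and~\ref{sec:skeleton} treat the routing, the merges and the arithmetic coding.
The main theorem is proved in Section~\ref{sec:proof}, and Section~\ref{sec:conclusion} lists what remains open.

\section{The code}\label{sec:code}

We write $[m]=\{0,\dots,m-1\}$.
The set to be encoded is a non-empty set $\X\subseteq\Sigma^n$, with $M=|\X|$ and $\Ent=\lg M$.
It belongs to one of three families, and each family comes with a notion of \emph{type} $\tau(u)$ of a word $u$.
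\begin{enumerate}
\item[(W)] $\X=\W(k)$. The type of $u$ is its vector of letter counts.
\item[(R)] $\X$ is the set of words of length $n$ accepted by a fixed deterministic finite automaton. The type of $u$ is the map that it induces on the states.
\item[(D)] $\X$ is the set of Dyck words of length $n$, over the letters ``up'' and ``down''. The type of $u$ consists of its number of ups and its \emph{depth}, the largest excess of downs over ups in a possibly empty prefix.
\end{enumerate}
In each case, $\tau(u)$ has $O(\log(|u|+1))$ bits, and $\tau(uu')$ is computed from the types and lengths of $u$ and $u'$ in time polynomial in $\log|uu'|$.
Whether a word of length $n$ belongs to $\X$ depends only on its type.
All constants may depend on the alphabet and on the automaton, but not on $n$ or $k$.

For $x\in[N]$, let $t$ be the highest position at which the binary expansions of $x$ and $N$ differ, and put $\Split(x,N)=(t,\,x\bmod2^t)$.
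This is a bijection from $[N]$ onto the pairs $(t,y)$ such that the digit of weight $2^t$ of $N$ is $1$ and $y\in\{0,1\}^t$.

We now define the set $\Lambda_i$ of \emph{labels of level $i$}.
Every label $\lambda$ has a type $\tau(\lambda)$ and an \emph{exponent} $h(\lambda)$.
The labels of level $0$ are the letters, with their types and with exponent $0$.
For $i\ge1$, sort the pairs $(\lambda',\lambda'')\in\Lambda_{i-1}^2$ into classes according to $(\tau,e)$, where $\tau$ is the type of the concatenation of two words of length $2^{i-1}$ and of types $\tau(\lambda')$ and $\tau(\lambda'')$, and $e=h(\lambda')+h(\lambda'')$.
If a pair has lexicographic rank $x$ in a class of $N$ pairs, and $\Split(x,N)=(t,y)$, we set
\[
\mu_i(\lambda',\lambda'')=(\lambda,y),\qquad\text{where }\lambda=(\tau,e,t),\quad\tau(\lambda)=\tau,\quad h(\lambda)=e+t.
\]
We say that the pair is \emph{merged} into $\lambda$ and \emph{releases} the $t(\lambda)=t$ bits of $y$.
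Let $\Lambda_i$ be the set of labels obtained.
By construction,
\begin{equation}\label{eq:merge}
\mu_i:\Lambda_{i-1}^2\longrightarrow\big\{(\lambda,y):\lambda\in\Lambda_i,\ y\in\{0,1\}^{t(\lambda)}\big\}\quad\text{is a bijection.}
\end{equation}
The label of a word of length $2^i$ is obtained by merging the labels of its halves.

\begin{example}
Take binary words, and write a type as a number of ones.
At level $1$, the words $00$ and $11$ have labels $(0,0,0)$ and $(2,0,0)$, while $01$ and $10$ share the label $(1,0,1)$ and release one bit, as in von Neumann's procedure.
At level $2$, the words $0011$ and $1100$ get the label $(2,0,1)$ and release one bit.
The four other words with two ones have already released two bits, and get the label $(2,2,0)$.
This realises the identity $\binom42=2^1+2^2$.
\end{example}

Labels stay short, although nothing is ever rounded.

\begin{lemma}\label{lem:labels}
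Let $i\ge1$ and $\lambda\in\Lambda_i$.
Exactly $2^{h(\lambda)}$ words of length $2^i$ have the label $\lambda$, and they all have type $\tau(\lambda)$.
The label has $O(i)$ bits, $t(\lambda)=O(i)$, and the table of $\mu_i$ can be computed in time $2^{O(i)}$.
\end{lemma}

\begin{proof}
The label $(\tau,e,t)$ comes from $2^t$ pairs.
By induction, each pair accounts for $2^e$ words, all of type $\tau$.
Hence $e+t\le2^i\lg|\Sigma|$, so that the three components of a label have $O(i)$ bits and $|\Lambda_i|=2^{O(i)}$.
Finally $2^t\le|\Lambda_{i-1}|^2$, and the table is obtained by listing and sorting the pairs, level after level.
\end{proof}

Let $\ell=\lfloor\varepsilon\lg n\rfloor$ and $b=2^\ell$, for a small constant $\varepsilon>0$.
We cut a word $w\in\Sigma^n$ into $\lfloor n/b\rfloor$ \emph{blocks} of length $b$, followed by fewer than $b$ blocks of length $1$.
The \emph{skeleton} $\rho(w)$ is the sequence of the labels of the blocks, and $h(\rho)$ is the sum of their exponents.
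Let $y_i$ be the string of all the bits released at level $i$.
The \emph{payload} of $w$ is
\[
y(w)=y_\ell\,y_{\ell-1}\cdots y_1 .
\]
The bits of $y_i$ may be arranged in any order determined by the labels of the levels $i,\dots,\ell$.
The Turing machine uses the order from left to right, and the circuit an order produced by its routing.

\begin{lemma}\label{lem:bijection}
For every skeleton $\rho$, the payload is a bijection from the words of skeleton $\rho$ onto $\{0,1\}^{h(\rho)}$.
Either all these words belong to $\X$, or none does.
\end{lemma}

\begin{proof}
Suppose that the labels of the levels $i,\dots,\ell$ are known.
They determine the length of $y_i$ and which of its bits belong to which merge.
By~\eqref{eq:merge}, the values of $y_i$ correspond bijectively to the sequences of labels of level $i-1$ that merge into those of level $i$.
In passing to level $i-1$, the sum of the exponents decreases by $|y_i|$, and at level $0$ it vanishes.
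So every string of $h(\rho)$ bits is read entirely and yields exactly one word.
The skeleton determines the type of this word, and hence its membership in $\X$.
\end{proof}

From now on we read the payload as an integer of $[2^{h(\rho)}]$, its first bit being the least significant.
It remains to reserve about $2^{h(\rho)}$ consecutive integers for each skeleton $\rho$ of $\X$.
In Section~\ref{sec:skeleton} we do this in two ways, with two integers $M^-\le M\le M^+$ very close to $M$.
The ranges $R^+_\rho\subseteq[M^+]$ are disjoint and have at least $2^{h(\rho)}$ elements.
The ranges $R^-_\rho$, which may be empty, partition $[M^-]$ and have at most $2^{h(\rho)}$ elements.
Algorithm~\ref{alg:encode} defines the two resulting codes $E^+$ and $E^-$, and Table~\ref{tab:costs} gives the cost of its parts.

\begin{algorithm}[htbp]
\DontPrintSemicolon
\caption{The code $E^\pm(w)$ of a word $w\in\Sigma^n$}\label{alg:encode}
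\For{$i\leftarrow1$ \KwTo $\ell$}{
  in the blocks of length $b$, merge the labels of level $i-1$ two by two\;
  gather the released bits into $y_i$\;
}
$\rho\leftarrow$ the labels of the blocks; $y\leftarrow y_\ell\cdots y_1$, read as an integer\;
\lIf{$\rho$ is not a skeleton of $\X$, or $y\ge|R^\pm_\rho|$}{\Return{``undefined''}}
\Return{$\min R^\pm_\rho+y$}\;
\end{algorithm}

\begin{table}[htbp]
\centering
\begin{tabular}{@{}lll@{}}
\toprule
part & method & steps or gates\\
\midrule
merges of level $i$ & lookups in batches & $(n/2^i)\,i^{O(1)}$\\
gathering $y_i$ & a sweep, or Theorem~\ref{thm:routing} & $(n/2^i)\,i^{O(1)}$\\
skeleton & arithmetic coding & $n^{1-\Omega(1)}$\\
code word & shifts and additions & $O(n)$\\
\bottomrule
\end{tabular}
\caption{The cost of encoding; decoding undoes these parts in reverse order.}\label{tab:costs}
\end{table}

In the next statement, computing a partial map includes recognising the arguments on which it is undefined.

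\begin{theorem}\label{thm:main}
Fix the alphabet and, in case \textup{(R)}, the automaton.
There are constants $c>0$ and $n_0$ with the following property.
For $n\ge n_0$ and every non-empty $\X$ of the family \textup{(W)}, \textup{(R)} or \textup{(D)}, we have
\[
M^-\le M\le M^+,\qquad M^+-M^-\le2^{-n^c}M,
\]
$E^+$ is an injection from $\X$ into $[M^+]$, and $E^-$ is a bijection from a subset of $\X$ onto $[M^-]$.
Moreover:
\begin{enumerate}[label=(\roman*)]
\item A multitape Turing machine, given $n$ and in case \textup{(W)} also $k$, computes $M^\pm$, the maps $E^\pm$ and their inverses in $O(n)$ steps in the worst case.
\item For a suitable order of the payload bits, the same is done by Boolean circuits of size $O(n)$. They depend only on $n$, the vector $k$ being an input.
\item There is a bijection $\X\to[M]$ that a multitape Turing machine computes, in both directions, in polynomial time on all arguments and in $O(n)$ steps on all but a fraction $2^{-n^c}$ of them. In particular, the average time is $O(n)$.
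\end{enumerate}
\end{theorem}

The code $E^+$ gives a sampler, and the code $E^-$ an extractor.

\begin{corollary}\label{cor:sampler}
Under the assumptions of Theorem~\ref{thm:main}, a multitape Turing machine samples the uniform distribution on $\X$ exactly, in expected time $O(n)$, and reads on average at most $\Ent+2+O(n2^{-n^c})$ fair bits.
The same bounds hold in the bit-RAM of~\cite{BD}.
\end{corollary}

\begin{corollary}\label{cor:extractor}
Over a fixed alphabet and for large $n$, there is a map from $\Sigma^n$ to binary strings, computed in $O(n)$ steps in the worst case, with the following property.
If the letters of $w$ are exchangeable, for instance independent with a common unknown law, then the output is uniform conditionally on its length and on the counts $k$ of $w$.
Its expected length given $k$ is at least $\lg|\W(k)|-2-O(n2^{-n^c})$.
There is also such a map computed by circuits of size $O(n)$.
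\end{corollary}

\section{Model and tools}\label{sec:model}

A Turing machine has a fixed finite alphabet and a fixed number of one-dimensional tapes, and a sampler reads its fair bits from an additional one-way tape.
The construction of every table is included in the running time.
Circuits have gates of fan-in at most two and unbounded fan-out.
In a circuit, a string of variable length is padded with zeros to a fixed length, and is accompanied by its length.
Throughout, $n$ is large enough.
We use the following standard facts.

\begin{enumerate}[label=(T\arabic*)]
\item\label{T:PF} A computation of $T$ steps on inputs of a fixed length at most $T$ is simulated by a circuit of size $O(T\log T)$~\cite{PF}.
\item\label{T:basic} Adding, subtracting and comparing integers of $N$ bits, counting the ones among $N$ bits, and converting an integer at most $N$ from binary to unary take $O(N)$ steps, and $O(N)$ gates; see~\cite{Wegener}.
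\item\label{T:window} A string of $B\le n/\lg n$ bits can be written into, or read from, a field of $O(n)$ bits, at an offset given in binary, with $O(n)$ steps or gates. In a circuit, one rounds $B$ up to a power of two, shifts by the offset modulo $B$ with $O(B\log B)$ gates, and selects two consecutive groups of $B$ bits of the field with $O(n)$ gates.
\item\label{T:Stirling} For $x\le2n$ and $P\ge\lg n$, a floating-point value of $x!$ with relative error $2^{-P}$ is computed in time $P^{O(1)}$: directly if $x\le P$, and by Stirling's series otherwise~\cite[Ch.~4]{BZ}.
\item\label{T:Hoeffding} The number of marked items in a sample of size $\beta\ge1$, drawn without replacement, differs from its mean by at least $z$ with probability at most $2e^{-2z^2/\beta}$~\cite{Hoeffding}.
\end{enumerate}

Random access is replaced by sorting.
It matters that we never sort all the queries together, since this would cost a factor $\log n$ even for a table of constant size.

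\begin{lemma}\label{lem:lookup}
Consider a table of $S$ pairs (key, value), each of at most $v$ bits, with $v\ge\lg S$.
A list of $m$ keys can be replaced by the list of their values in $(m+S)v^{O(1)}$ steps.
Apart from one sweep over each list, the machine uses only tapes of length $O(Sv)$.
For a fixed table, a circuit of size $(m+S)v^{O(1)}$ does the same.
\end{lemma}

\begin{proof}
Cut the list into batches of $S$ keys.
For one batch, number the keys within the batch, merge-sort them together with a copy of the table, copy each value to the keys that ask for it, and sort back by number.
This takes $Sv^{O(1)}$ steps.
For the circuit, apply~\ref{T:PF} to each batch separately.
\end{proof}

We also need expanders that are quotients of one another.
Let $V_j=(\Z/2^j\Z)^2$.
An affine bijection of $\Z^2$ induces a permutation of every $V_j$, and these permutations commute with the reductions $V_j\to V_{j-1}$.

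\begin{lemma}[Margulis, Gabber and Galil]\label{lem:expander}
There are a power $D$ of $16$ and affine bijections $\pi_s$, $s\in[D]$, of $\Z^2$, forming a multiset closed under inversion, with the following property.
For all $j\ge0$ and $U,U'\subseteq V_j$, the number $e(U,U')$ of pairs $(x,s)\in U\times[D]$ with $\pi_sx\in U'$ satisfies
\begin{equation}\label{eq:mixing}
\Big|e(U,U')-D\,\frac{|U|\,|U'|}{|V_j|}\Big|\le\frac D{128}\sqrt{|U|\,|U'|}.
\end{equation}
\end{lemma}

\begin{proof}
The maps sending $(x_1,x_2)$ to $(x_1+2x_2,x_2)$, $(x_1+2x_2+1,x_2)$, $(x_1,x_2+2x_1)$ and $(x_1,x_2+2x_1+1)$, with their inverses, define an $8$-regular multigraph on $(\Z/m\Z)^2$ whose second eigenvalue is at most $5\sqrt2$, for every $m$; see~\cite{GG} and~\cite[Thm.~8.2]{HLW}.
After adding eight copies of the identity, the non-trivial eigenvalues divided by the degree lie in $[0,(8+5\sqrt2)/16]$.
Take all the compositions of $p$ of these sixteen maps, with $p$ so large that $((8+5\sqrt2)/16)^p\le1/128$.
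Then~\eqref{eq:mixing} is the expander mixing lemma~\cite[Lemma~2.5]{HLW}.
\end{proof}

\section{Routing: an expander and its quotients}\label{sec:routing}

In this section, subsets of $[N]$ are given by their indicator vectors.

\begin{theorem}\label{thm:routing}
For every $N$, one can choose a bijection $\varphi_{A,B}:A\to B$ for all $A,B\subseteq[N]$ with $|A|=|B|$, so that the following holds.
A circuit of size $O(N)$, given $A$, $B$ and one data bit at each position of $A$, moves each data bit from $x$ to $\varphi_{A,B}(x)$, and outputs zeros outside $B$.
Another circuit of size $O(N)$ moves data from $B$ to $A$ along $\varphi_{A,B}^{-1}$.
\end{theorem}

We follow the recursive scheme of Pippenger~\cite{Pippenger}, in the form used in~\cite{OptORAMa,ALS}.
Its main step packs a sparse set into a shorter array.
There, the items sit on the edges of an expander, and in each of $O(\log N)$ rounds the vertices that see few remaining items take them.
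Few vertices stay active, but a circuit does not know which, and pays for all of them in every round.
We keep only the image of the active set in a quotient graph, which becomes four times smaller at each round.

\begin{lemma}\label{lem:shrink}
Let $N=D4^l$ with $l\ge1$.
For every $A\subseteq[N]$ with $|A|\le N/128$, one can choose an injection $\psi_A:A\to[N/4]$ such that circuits of size $O(N)$, given $A$, compute $\psi_A(A)$ and move data along $\psi_A$ in either direction.
\end{lemma}

\begin{proof}
Identify $[N]$ with $V_l\times[D]$ and $[N/4]$ with $V_l\times[D/4]$.
The \emph{ends} of an item $(x,s)\in A$ are $x$ and $\pi_sx$.
We shall assign every item to one of its ends so that no vertex receives more than $D/4$ items.

Let $U_l$ be the set of vertices that are an end of more than $D/4$ items.
For $j=l,\dots,1$, let
\[
U_j'=\{x\in U_j:\ \pi_sx\in U_j\text{ for more than }D/8\text{ values of }s\},
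\]
and let $U_{j-1}\subseteq V_{j-1}$ be the reduction of $U'_j$ modulo $2^{j-1}$.
We claim that $|U_j|\le|V_j|/16$ for all $j$.
First, $|U_l|\le8|A|/D\le|V_l|/16$.
If the bound holds for $j$, then~\eqref{eq:mixing} gives
\[
\frac D8|U'_j|\le e(U'_j,U_j)\le\frac D{16}|U'_j|+\frac D{128}\sqrt{|U'_j|\,|U_j|}.
\]
Hence $|U_{j-1}|\le|U'_j|\le|U_j|/64$, and $|V_{j-1}|=|V_j|/4$ gives the bound for $j-1$.
In particular, $U_0$ is empty.

For $x\in V_l$, write $x_j$ for its reduction in $V_j$, and let $d(x)$ be the largest $j$ such that $x_j\notin U_j$.
Assign the item $(x,s)$ to $x$ if $d(x)\ge d(\pi_sx)$, and to $\pi_sx$ otherwise.
Consider a vertex $x$.
If $d(x)=l$, then $x\notin U_l$, and $x$ is an end of at most $D/4$ items.
Otherwise put $j=d(x)+1$.
Then $x_j\in U_j$ and $x_{j-1}\notin U_{j-1}$, so that $x_j\in U_j\setminus U'_j$.
If an item is assigned to $x$, its other end $x'$ satisfies $d(x')<j$, so that $x'_j\in U_j$.
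The item is either $(x,s)$ with $\pi_sx_j\in U_j$, or $(\pi_s^{-1}x,s)$ with $\pi_s^{-1}x_j\in U_j$.
Since $x_j\notin U_j'$ and the maps are closed under inversion, each case allows at most $D/8$ values of $s$.
So $x$ receives at most $D/4$ items.

We now count the gates.
The set $U_l$ costs $O(N)$ gates, and passing from $U_j$ to $U_{j-1}$ costs $O(4^j)$.
The integers $d(x)$ are never written down.
Instead, for $x\in V_j$ and $s\in[D]$, we compute for $j=0,\dots,l$ the bits
\[
\gamma_j(x,s)=\begin{cases}
1&\text{if }x\notin U_j,\\
0&\text{if }x\in U_j\text{ and }\pi_sx\notin U_j,\\
\gamma_{j-1}(x\bmod2^{j-1},s)&\text{otherwise.}
\end{cases}
\]
The third case does not occur for $j=0$, and $\gamma_l(x,s)=1$ exactly when $d(x)\ge d(\pi_sx)$.
Level $j$ again costs $O(4^j)$ gates, so that the total is $O(N)$.

Finally, each vertex puts the items assigned to it into its $D/4$ positions, in a fixed order; this defines $\psi_A$.
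A vertex is an end of at most $2D$ elements of $[N]$, so a constant number of gates per vertex mark the occupied positions and move the data in either direction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:routing}]
By padding, assume that $N=D4^l$.
For $l=0$ the circuits have constant size.
Otherwise, since $N$ is a power of $4$, identify $[N]$ with some $V_j$.
For each $s\in[D]$ in turn, and simultaneously for all $x$, match $x$ with $\pi_sx$ if $x$ is an unmatched element of $A$ and $\pi_sx$ is an unmatched element of $B$.
There is no conflict, because $\pi_s$ is a permutation.
This costs $O(N)$ gates, and so does moving data along the matched pairs in either direction.

The sets $A'$ and $B'$ of unmatched elements have the same size, and $e(A',B')=0$.
By~\eqref{eq:mixing}, this size is at most $N/128$.
On $A'$, define
\[
\varphi_{A,B}=\psi_{B'}^{-1}\circ\varphi_{\psi_{A'}(A'),\,\psi_{B'}(B')}\circ\psi_{A'},
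\]
where the middle map is given by the construction for $N/4$.
By Lemma~\ref{lem:shrink}, the size $f(N)$ of the circuit for either direction satisfies $f(N)\le f(N/4)+O(N)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:compaction}]
Let $A$ be the set of records whose first bit is $0$, and compute $B=[\,|A|\,]$ by~\ref{T:basic}.
Route $A$ to $B$, and the complement of $A$ to the complement of $B$, once for each of the $v$ bits of a record.
The bijections depend only on the sets, so that the bits of a record stay together.
\end{proof}

\section{Blocks: merging labels at summable cost}\label{sec:peeling}

We fix $\varepsilon\le1/2$ so small that the tables of this section and of the next, whose construction takes time $2^{O(\ell)}$, are built in time $O(\sqrt n)$.

\begin{theorem}\label{thm:peeling}
The map $w\mapsto(\rho(w),y(w))$ and its inverse are computed in $O(n)$ steps.
For a suitable order of the bits of each $y_i$, they are computed by circuits of size $O(n)$.
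\end{theorem}

\begin{proof}
Level $i$ has $m_i=\lfloor n/b\rfloor\,b/2^i$ merges.
By Lemma~\ref{lem:labels}, the tables of $\mu_i$ and $\mu_i^{-1}$ have $2^{O(i)}$ entries of $O(i)$ bits.
By Lemma~\ref{lem:lookup}, the lookups of all the levels, in either direction, cost
\begin{equation}\label{eq:sum}
\sum_{i=1}^\ell\Big(\frac n{2^i}+2^{O(i)}\Big)\,i^{O(1)}=O(n)
\end{equation}
steps or gates.
It remains to move the released bits to and from the payload.

When encoding, the Turing machine writes $y_i$ during a sweep over the results of level $i$.
At the end it copies these strings in the order $y_\ell,\dots,y_1$.
When decoding level $i$, it sweeps over the labels and attaches to each label $\lambda$ the next $t(\lambda)$ bits of the payload.
This requires no lookup, because $t(\lambda)$ is a component of $\lambda$.
So all the keys of level $i$ are available before any of them is looked up.
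These sweeps cost $i^{O(1)}$ steps per merge, and are covered by~\eqref{eq:sum}.

In the circuit, each merge of level $i$ has $Ci$ positions for its released bits, for a constant $C$, and uses the first $t(\lambda)$ of them.
Let $A_i$ be the set of used positions among these $N_i=Cim_i$ positions.
It is computed from the labels of level $i$ with $m_ii^{O(1)}$ gates.
The string $y_i$ occupies the interval $B_i$ of the payload that has length $|A_i|$ and starts at $\sum_{j>i}|A_j|$.
Because the highest levels come first, this interval lies near the beginning:
\[
\sum_{j\ge i}|A_j|\le\sum_{j\ge i}N_j\le\frac{2i+2}i\,N_i\le4N_i.
\]
So $B_i\subseteq[4N_i]$, and its indicator vector costs $O(N_i)$ gates by~\ref{T:basic}.
We move the released bits along $\varphi_{A_i,B_i}$, with $O(N_i)$ gates by Theorem~\ref{thm:routing}, and take the bitwise disjunction over the levels.
The sets $A_i$ and $B_i$ depend only on the labels of the levels $i,\dots,\ell$.
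This order is therefore admissible in Lemma~\ref{lem:bijection}, and the decoder knows both sets when it reaches level $i$; it fetches the bits along $\varphi_{A_i,B_i}^{-1}$.
Since $\sum_iN_i=O(n)$, the theorem follows.
\end{proof}

\section{Skeletons: arithmetic coding in sublinear time}\label{sec:skeleton}

We use the precision $Q=2\lceil n^\delta\rceil$ and put $\eta=2^{-Q/2}$.
The constant $\delta>0$ is chosen so small that each of the finitely many factors $Q^{O(1)}$ below is at most $b^{1/4}$.
Note that $\lg n=o(Q)$.

We spell a skeleton as a sequence of $J=O(n/b)$ \emph{symbols}, each an integer of $[2^a]$ with $a=O(\log n)$.
The types of all the blocks come first, from left to right.
A type is spelt by its first $r$ counts in case (W), by a single symbol in case (R), and by its number of ups followed by its depth in case (D).
The labels of all the blocks come next, one symbol each.
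If $w$ is uniform on $\X$, every symbol has a conditional law given the previous ones.
By Lemma~\ref{lem:bijection}, the product of the conditional probabilities along a skeleton $\rho$ of $\X$ is
\begin{equation}\label{eq:prob}
\mathbb P(\rho(w)=\rho)=2^{h(\rho)}/M.
\end{equation}

A symbol may have more than $b$ possible values, whereas we can spend only $o(b)$ steps on it.
We therefore list only the likely values.
A \emph{sketch} of a law $p$ on $[2^a]$ is a family of non-negative integers $\omega_z$, given by the sorted list of its non-zero terms, such that
\begin{equation}\label{eq:sketch}
2^Qp(z)-2\le\omega_z\le2^Qp(z)\qquad\text{for all }z\in[2^a].
\end{equation}
One can take $\omega_z=0$ if $p(z)\le2^{-Q}$.
For any $z$, one can take $\omega_z=\max(0,\lfloor2^Q\tilde p-1/2\rfloor)$, where $\tilde p$ is within $2^{-Q-1}$ of $p(z)$.

\begin{lemma}\label{lem:predict}
A deterministic machine that receives the symbols of a skeleton of $\X$ one at a time can produce, before each symbol, a sketch of its conditional law with at most $\sqrt b\,Q^{O(1)}$ non-zero terms.
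It can also compute $M$ with relative error $2^{-Q}$.
Its total time is $O(nb^{-1/4})$.
The exact values of $M$ and of the conditional probabilities can be computed in time polynomial in $n$.
\end{lemma}

\begin{proof}
For each of the two block lengths, let $\nu(\tau)$ be the number of blocks of type $\tau$.
By Lemma~\ref{lem:labels}, it is the sum of $2^{h(\lambda)}$ over the labels of this type, and these numbers are tabulated in time $2^{O(\ell)}$.

We begin with the labels.
Given the types of all the blocks, the blocks are independent and each is uniform among the words of its type.
A block of type $\tau$ thus has a given label $\lambda$ of that type with probability $2^{h(\lambda)}/\nu(\tau)$.
This exceeds $2^{-Q}$ for at most $Q$ values of $h(\lambda)$.
A label of level $\ell$ is determined by its type, its exponent and $t(\lambda)=O(\ell)$, and there are $|\Sigma|$ labels of level $0$.
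So a sketch with $O(Q\ell)$ terms exists.
We tabulate one for every type and, once all the types have been received, fetch the sketches of all the blocks by Lemma~\ref{lem:lookup}.
This takes $(n/b)\,Q^{O(1)}$ steps.

We turn to the types.
The current block has length $\beta\in\{1,b\}$.

\emph{Case (W).}
Let $k'$ be the counts not used by the previous blocks, and suppose that the current block is known to contain $c_0,\dots,c_{j-1}$ copies of the first $j$ letters.
Its number of letters $j$ is hypergeometric: it counts the marked items in a sample of size $\beta-c_0-\dots-c_{j-1}$ from $k'_j+\dots+k'_r$ items, $k'_j$ of which are marked.
By~\ref{T:Hoeffding}, only values within $\sqrt{bQ}$ of the mean can have probability above $2^{-Q}$.
Their probabilities, like $M$, are quotients of a bounded number of factorials, and each is evaluated in time $Q^{O(1)}$ by~\ref{T:Stirling}.

\emph{Case (R).}
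Let $Z_i(q)$ be the number of ways to fill the blocks after the $i$-th so as to lead from the state $q$ to an accepting state.
Then $Z_{i-1}(q)=\sum_\tau\nu(\tau)Z_i(\tau(q))$, and $M$ is the value of $Z_0$ at the initial state.
From the state $q$, the $i$-th block has type $\tau$ with probability $\nu(\tau)Z_i(\tau(q))/Z_{i-1}(q)$.
We compute all the $Z_i(q)$ in one backward pass, in floating point with mantissas of $2Q$ bits, and then read them in reverse order.
All the terms are non-negative, so that the relative errors are $O(n2^{-2Q})$.
The numbers of states and types are bounded, and the cost is $Q^{O(1)}$ per block.

\emph{Case (D).}
For $0\le j\le m\le n$, let $\Gamma(m,j,v)$ be the proportion of words of depth at most $v$ among the words of length $m$ with $j$ ups, and let $d_0=\max(0,m-2j)$.
If $v<d_0$, then $\Gamma=0$.
Otherwise, put $j^*=\max(j,m-j)$ and $s=v+1-d_0\ge1$.
For $m\ge1$, the reflection principle gives
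\begin{equation}\label{eq:reflect}
1-\Gamma(m,j,v)=\binom m{j+v+1}\Big/\binom mj=\binom m{j^*+s}\Big/\binom m{j^*}\le e^{-s^2/m}.
\end{equation}
Indeed, the last quotient vanishes if $j^*+s>m$, and is otherwise the product over $1\le i\le s$ of $(m-j^*-i+1)/(j^*+i)\le1-(2i-1)/m$.
For $m=0$ and $v\ge0$ we have $\Gamma=1$.
Hence every non-zero value of $\Gamma$ is at least $1/(2n)$.

Suppose that the previous blocks end at height $v$, and leave $n'$ letters, $k'$ of which are ups.
The current block has $j$ ups with probability
\[
\frac{\binom\beta j\binom{n'-\beta}{k'-j}}{\binom{n'}{k'}}\cdot\frac{\Gamma(\beta,j,v)\,\Gamma(n'-\beta,k'-j,v+2j-\beta)}{\Gamma(n',k',v)},
\]
which is at most $2n$ times a hypergeometric probability.
Given $j$, it has depth $d\le v$ with probability $\big(\Gamma(\beta,j,d)-\Gamma(\beta,j,d-1)\big)/\Gamma(\beta,j,v)$.
By~\ref{T:Hoeffding} and~\eqref{eq:reflect}, we need only list the $j$ within $\sqrt{bQ}$ of $\beta k'/n'$, and the $d$ within $\sqrt{bQ}$ of $\max(0,\beta-2j)$: every other value has probability at most $2ne^{-Q}\le2^{-Q}$.
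Since the values of $\Gamma$ in the denominators are at least $1/(2n)$, each listed probability is evaluated to within $2^{-Q-1}$ in time $Q^{O(1)}$ by~\ref{T:Stirling}.
The same fact gives the Catalan number $M$.

In all cases the total time is $(n/b)\sqrt b\,Q^{O(1)}=O(nb^{-1/4})$.
The same formulas, in exact arithmetic, prove the last statement.
\end{proof}

The ranges now come from arithmetic coding in finite precision~\cite{Rissanen}, with the probabilities rounded up for $E^+$ and down for $E^-$.

\begin{theorem}\label{thm:skeleton}
For each sign, there are an integer $M^\pm$ and disjoint ranges $R^\pm_\rho\subseteq[M^\pm]$ of consecutive integers, indexed by the skeletons of $\X$ and ordered as their spellings are lexicographically, such that:
\begin{enumerate}[label=(\alph*)]
\item $(1-6\eta)M\le M^-\le M\le M^+\le(1+6\eta)M$;
\item $|R^-_\rho|\le2^{h(\rho)}\le|R^+_\rho|$, and the ranges $R^-_\rho$ cover $[M^-]$;
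\item with $O(n)$ steps, or $O(n)$ gates, one computes $M^\pm$, the bounds of $R^\pm_\rho$ from $\rho$, and $\rho$ from any element of $R^\pm_\rho$.
\end{enumerate}
\end{theorem}

\begin{proof}
We first attach an interval $I_\rho\subseteq[0,1)$ to each skeleton.
The current interval is $[\alpha,\alpha+L2^{-g})$, where $2^g\alpha$ and $L$ are integers and $2^{2Q}\le L<2^{2Q+1}$; initially $\alpha=0$, $g=2Q$ and $L=2^{2Q}$.
Given the sketch $\omega$ of the law $p$ of the next symbol, put $\omega^+_z=\omega_z+2$ and $\omega^-_z=\omega_z$.
For the chosen sign, let $F(z)=\sum_{z'<z}\omega^\pm_{z'}$ and $T=F(2^a)$, so that $|T-2^Q|\le2^{a+1}$ by~\eqref{eq:sketch}.
The symbol $z$ selects the subinterval
\[
\big[\alpha+\lfloor LF(z)/T\rfloor2^{-g},\ \alpha+\lfloor LF(z+1)/T\rfloor2^{-g}\big).
\]
These subintervals partition the current interval.
If $\omega^\pm_z=0$, the subinterval is empty, and so is $I_\rho$.
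Otherwise $L\omega_z^\pm/T\ge2^{Q-1}$, so that the rounding changes its length by a relative amount at most $2^{1-Q}$.
We then restore the condition on $L$ by increasing $g$ by at most $Q+1$.
Thus $g$ never exceeds $G=2Q+J(Q+1)$.

By~\eqref{eq:sketch}, $\omega^-_z\le2^Qp(z)\le\omega^+_z$.
The relative length of the subinterval is therefore at least $(1-2^{a+3-Q})p(z)$ for the sign $+$, and at most $(1+2^{a+3-Q})p(z)$ for the sign $-$.
Since $J2^{a+3-Q}=o(\eta)$, multiplying over the symbols and using~\eqref{eq:prob} gives
\[
|I^+_\rho|\ge(1-\eta)\,2^{h(\rho)}/M,\qquad|I^-_\rho|\le(1+\eta)\,2^{h(\rho)}/M.
\]
For the sign $-$, a symbol of probability zero gets an empty subinterval.
Hence the intervals $I^-_\rho$ of the skeletons of $\X$ cover $[0,1)$.

We now pass to integers.
From the approximation of $M$, compute numbers $K^\pm$ of the form $m2^f$, with $m$ an integer of $Q$ bits and $f\in\Z$, such that
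\[
1-3\eta\le K^-/M\le1-2\eta,\qquad1+2\eta\le K^+/M\le1+3\eta.
\]
Put $M^\pm=\lceil K^\pm-1/2\rceil$ and
\[
R^\pm_\rho=\{x\in\Z:\ (x+1/2)/K^\pm\in I^\pm_\rho\}.
\]
The condition $(x+1/2)/K^\pm\in[0,1)$ is equivalent to $x\in[M^\pm]$, so that the ranges lie in $[M^\pm]$, and the $R^-_\rho$ cover $[M^-]$.
The size of $R^\pm_\rho$ is the floor or the ceiling of $K^\pm|I^\pm_\rho|$.
Since $K^-|I^-_\rho|\le2^{h(\rho)}\le K^+|I^+_\rho|$ and $2^{h(\rho)}$ is an integer, (b) follows.
For (a), clearly $M^-\le M\le M^+$.
If $3\eta M<1/2$, then $M^\pm=M$; otherwise $|M^\pm-K^\pm|\le1/2\le3\eta M$.

It remains to prove (c); we drop the sign.
A value $F(z)$ is obtained by scanning the sketch, the terms $+2$ contributing $2z$.
Updating $\alpha$ adds an integer of $O(Q)$ bits at its low end.
The carries cost $O(Q)$ per symbol, amortised, because an addition creates $O(Q)$ ones and each further step of a carry destroys one.
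So $I_\rho$ is computed in $J\sqrt b\,Q^{O(1)}=O(nb^{-1/4})$ steps.
If $I_\rho=[\alpha,\alpha')$, then $R_\rho$ starts at $\lceil K\alpha-1/2\rceil$ and ends just before $\lceil K\alpha'-1/2\rceil$.
Each of these two integers, like $M^\pm$, consists of $O(G)$ bits followed by zeros.
These bits and the number of zeros are found by schoolbook multiplication in $O(GQ)$ steps.

Conversely, given $x\in R_\rho$, let $\xi=(x+1/2)/K$.
The first $G$ binary digits of $\xi$ form the integer
\[
\lfloor2^G\xi\rfloor=\Big\lfloor\frac{\lfloor(2x+1)2^{G-f-1}\rfloor}m\Big\rfloor .
\]
The numerator has at most $G+Q$ bits, which are read off $x$, and the division takes $O(GQ)$ steps.
The decoder maintains $\lfloor2^g(\xi-\alpha)\rfloor\in[L]$, appending the next digits of $\xi$ whenever $g$ increases.
It finds each symbol by a binary search in $[2^a]$, and passes it to the machine of Lemma~\ref{lem:predict}.
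This again takes $O(nb^{-1/4})$ steps.

Apart from reading or writing a bounded number of strings of $O(G)$ bits at a computed offset, all these computations take $O(nb^{-1/4})$ steps on inputs of length $O(G)$.
By~\ref{T:PF}, they have circuits of size $o(n)$.
The reading and writing cost $O(n)$ by~\ref{T:window}.
\end{proof}

\section{Proof of the main theorem}\label{sec:proof}

The two codes are obtained by composing the preceding constructions.
The exact bijection needs one more step, which moves the few code words that are too large into the unused integers.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $c=\delta/2$, so that $M^+-M^-\le12\eta M\le2^{-n^c}M$ for large $n$.
By Lemma~\ref{lem:bijection} and Theorem~\ref{thm:skeleton}(b), $E^+$ is defined on all of $\X$ and is injective, and $E^-$ takes every value of $[M^-]$ exactly once.

We first prove (i) and (ii).
The encoder obtains the skeleton and the payload by Theorem~\ref{thm:peeling}.
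It tests membership in $\X$ by combining the types of the blocks, at a cost of $(n/b)(\log n)^{O(1)}$.
It then computes the range by Theorem~\ref{thm:skeleton}, and performs an addition and a comparison.
The decoder, given $x$, finds $\rho$ by Theorem~\ref{thm:skeleton}, subtracts $\min R^\pm_\rho$, and rebuilds the word by Theorem~\ref{thm:peeling}.
If $x$ is not a code word, these operations may be meaningless.
The machine therefore rejects if one of them exceeds its time bound or meets malformed data, and it accepts the resulting word only if the encoder maps it to $x$.
The circuit needs only this last test.
Every part costs $O(n)$ steps or gates.

For (iii), let $\mathcal C=E^+(\X)$.
Since $|\mathcal C|=M$, the sets $\mathcal C\setminus[M]$ and $[M]\setminus\mathcal C$ have the same size; match them in increasing order.
Define the rank of $w$ to be $E^+(w)$ if this is less than $M$, and the integer matched with $E^+(w)$ otherwise.
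This is a bijection from $\X$ onto $[M]$.

Both directions are computable in polynomial time.
Indeed, $E^+$ orders the words by the spelling of their skeleton, and then by their payload.
By Lemma~\ref{lem:predict}, the number of words of $\X$ whose spelling has a given prefix is computable exactly in polynomial time, and a symbol has $2^a=n^{O(1)}$ values.
For a given $i$, we can thus find the $i$-th word symbol by symbol, as in~\cite{Cover}, and hence the $i$-th element of $\mathcal C$.
Binary searches then give $|\mathcal C\cap[x]|$ for any $x$, and the $i$-th non-negative integer outside $\mathcal C$.
This computes the matching in both directions.

The slow procedure is rarely needed.
A word with $E^+(w)<M^-$ has rank $E^+(w)$, and an integer $x\in\mathcal C\cap[M^-]$ is the rank of the word that it encodes.
Both cases are recognised and handled in $O(n)$ steps by (i), without computing $M$.
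At most $M^+-M^-$ words, and at most $(M-M^-)+(M^+-M)$ integers of $[M]$, are left.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sampler}]
Draw a uniform integer of $[M^+]$, decode it, and start again if it is not a value of $E^+$.
The output is uniform, and the expected number of rounds is $M^+/M\le1+2^{-n^c}$.

If $M^+=1$, the draw needs no bit.
Otherwise we use the Fast Dice Roller~\cite{Lumbroso}.
It holds an integer $u$ uniform on $[v]$, initially with $v=1$, and replaces $(u,v)$ by $(2u+\beta,2v)$ for each fair bit $\beta$.
Whenever $v\ge M^+$, it returns $u$ if $u<M^+$, and otherwise subtracts $M^+$ from $u$ and $v$.
It reads more than $d$ bits with probability at most $\min(1,M^+2^{-d})$, hence at most $\lg M^++2$ bits on average.
By Wald's identity, the sampler reads on average at most $(M^+/M)(\lg M^++2)=\Ent+2+O(n2^{-n^c})$ bits.
The first $\lceil\lg M^+\rceil$ bits of a draw are simply copied.
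Each test costs $O(n)$ steps, and a draw makes $O(1)$ tests on average, so that the expected time is $O(n)$.

In the bit-RAM of~\cite{BD}, store each tape in an aligned array and its head position in a register.
A move costs $O(\log S)$ on a tape of which $S$ cells are in use, and $O(1)$ amortised during a sweep.
The tapes used for the batches and labels of level $i$ have length $2^{O(i)}$, which only changes the exponent of $i$ in~\eqref{eq:sum}.
The tables and the arithmetic coding take $n^{1-\Omega(1)}$ steps, and can afford a factor $\log n$.
The remaining work consists of sweeps and monotone counters.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:extractor}]
Compute $k$, and use the code $E^-$ of $\W(k)$.
If $E^-(w)$ is undefined, output the empty string.
Otherwise output the string $y$ of $t$ bits given by $\Split(E^-(w),M^-)=(t,y)$; finding the highest differing digit costs $O(n)$ steps or gates.

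Given $k$, the word is uniform on $\W(k)$.
So $E^-(w)$ is defined with probability $M^-/M\ge1-2^{-n^c}$, and we condition on this event.
Then $E^-(w)$ is uniform on $[M^-]$, and $y$ is uniform given $t$.
The variable $t$ has entropy $\lg M^--\E t$.
Reveal it by testing the non-zero digits of $M^-$ from the highest down.
Each test succeeds with conditional probability more than $1/2$, so that at most two tests are made on average, and the entropy of $t$ is at most $2$.
Hence $\E t\ge\lg M^--2$, which gives the bound.
\end{proof}

\section{Concluding remarks}\label{sec:conclusion}

The constant $2$ of Corollary~\ref{cor:sampler} is the best possible, whatever the running time.
Take $\X=\W(n-1,1)$ with $n=2^j+1$.
The probability that a sampler outputs a given word within $d$ bits is a multiple of $2^{-d}$ and is at most $1/n$.
The sampler therefore reads more than $d$ bits with probability at least $(2^d\bmod n)/2^d$, and summing over $d\le2j$ gives $\Ent+2-o(1)$.
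No extractor with the property of Corollary~\ref{cor:extractor} outputs more than $\Ent$ bits on average, since the entropy of its output is at least its expected length.

Since encoding and decoding both have linear circuits, Bennett's construction~\cite{Bennett} replaces $w$ by $(k,E^+(w))$ reversibly, with $O(n)$ gates and $O(n)$ auxiliary bits that return to zero.
A reversible numbering of this kind is the core of Schumacher's quantum data compression, for which Cleve and DiVincenzo~\cite{CD} used $O(n^3)$ gates.
Our constants are far from practical, above all the degree $D$ of the expander; the Turing machine does not use the expander.

Several questions remain.
Our exact bijection takes linear time only outside a very small set of arguments, and we do not know whether an exact bijection can have linear cost in the worst case, in either model.
We prove nothing about the complexity of the lexicographic rank itself.
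The arithmetic coder is sequential, and it would be interesting to obtain linear size together with logarithmic depth.
Finally, the length of a label grows with the alphabet.
For alphabets that grow with $n$, and in particular for permutations, we do not know whether a Turing machine can sample in time linear in the length of its output.

\end{document}
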